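\documentclass[final]{siamltex}
\usepackage[top=1.2in, bottom=1.2in, left=1in, right=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dist}{\operatorname{dist}}

\title{The sharp iteration complexity of the multi-level ADMM algorithm for elliptic optimal control problems with rough coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case iteration complexity of the multi-level ADMM (mADMM) algorithm of Chen, Song, Chen and Yu for box-constrained elliptic optimal control. The coefficients of the state equation are bounded and measurable, and the meshes are nested, regular and quasi-uniform triangulations of a convex polygon or polyhedron. The known bound for the smallest squared KKT residual among the first $k$ iterations is $o(1/k)$. For summable mesh sizes and tolerances, we improve it to $o(k^{-2}\log k)$ in two dimensions and to $o(k^{-5/3})$ in three. We then show that neither bound can be improved by any factor that tends to zero. In particular, the logarithm is necessary. The lower bound holds with exactly solved subproblems, for all data whose target is not attained when the operator is the Laplacian, and for every mesh hierarchy that starts fine enough and is refined uniformly at least once per iteration, however fast. It is produced by a continuous scalar coefficient arbitrarily close to $1$, although for the coefficient $1$ the same iteration converges linearly.
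\end{abstract}

\begin{keywords}
PDE-constrained optimization, ADMM, multi-level, rough coefficients, iteration complexity, lower bound
\end{keywords}

\begin{AMS}
49M25, 65K10, 65N12, 65N30
\end{AMS}

\section{Introduction}
We study how fast a multi-level splitting method solves the control-constrained problem
\begin{equation}\label{P}
\begin{aligned}
\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ \ &\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\
{\rm s.t.}\qquad\quad &Ly=u+y_r\ \text{ in }\Omega,\qquad a\le u\le b\ \text{ a.e. in }\Omega .
\end{aligned}\tag{P}
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polygon or polyhedron, $y_d,y_r\in L^2(\Omega)$, $\alpha>0$, and $a<b$ are real numbers. The operator is
\[
Ly=-\sum_{i,j=1}^n(a_{ij}y_{x_i})_{x_j}+c_0y,\qquad a_{ij},c_0\in L^\infty(\Omega),
\]
where $(a_{ij})$ is symmetric and uniformly positive definite and $c_0\ge0$.

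The alternating direction method of multipliers (ADMM) separates the state equation from the bounds on the control. Inexact versions for problems of this type were analyzed by Song, Yu, Wang and Zhang \cite{SYWZ} and by Glowinski, Song, Yuan and Yue \cite{GSYY}. Chen, Song, Chen and Yu \cite{CSCY} proposed to perform each iteration on a new, finer mesh. They measure the $k$th iterate of this multi-level ADMM (mADMM) by its squared KKT residual $R_k$ for the discrete problem on the $k$th mesh. For the above class of operators, and for summable mesh sizes and tolerances, their complexity bound is
\begin{equation}\label{old}
\min_{1\le i\le k}R_i=o(1/k).
\end{equation}
The same order was later given for a heterogeneous variant with $L^1$ control cost \cite{CSCX}. We know of no better bound for the mADMM with such coefficients, and of no lower bound.

Two lines of earlier work suggest different answers to the question of whether \eqref{old} is sharp. For general convex problems, ADMM is known to be slow in the KKT residual; see, e.g., \cite{CSYZZ}. But \eqref{P} is strongly convex, so on a fixed mesh the convergence is linear \cite{DY,NLRPJ}. When the accuracy of each level is known, linear convergence leads to sharp multi-level cost estimates, as in Weissmann, Wilson and Zech \cite{WWZ}. For $L^\infty$ coefficients, however, there is no rate for the accuracy of the levels. Babu\v ska and Osborn \cite{BO} showed, by one-dimensional examples, that finite element solutions may then converge arbitrarily slowly. In particular, the $O(h^2)$ error estimate used in \cite{CSCY} is not available for the whole class of operators considered there.

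The main contribution of this paper is the exact answer on nested meshes, which depends on the dimension. For $s,v>0$ put
\begin{equation}\label{Phi}
\ell(s):=\begin{cases}\log(1+s),&n=2,\\ s^{1/3},&n=3,\end{cases}
\qquad \Phi(v):=v^2\,\ell(1/v).
\end{equation}
For nested, regular and quasi-uniform meshes, and for summable mesh sizes and tolerances, Theorem \ref{thm:upper} gives
\begin{equation}\label{new}
\min_{1\le i\le k}R_i=o\big(\Phi(1/k)\big)=\begin{cases}o(k^{-2}\log k),&n=2,\\ o(k^{-5/3}),&n=3.\end{cases}
\end{equation}
Conversely, let $(v_k)$ be any positive, nonincreasing and summable sequence. Suppose that the subproblems are solved exactly, that the first mesh is fine enough, that every iteration refines uniformly at least once, and that the optimal state for $L=-\Delta$ differs from $y_d$. Theorem \ref{thm:lower} then provides a continuous $\kappa$, as close to $1$ as we please, such that for $L=-\operatorname{div}(\kappa\nabla\,\cdot\,)$
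\[
R_k\ge c\,\Phi(v_k)\qquad\text{for all }k\ge1 .
\]
Hence no factor tending to zero can be inserted in \eqref{new} (Corollary \ref{cor}). Neither faster refinement nor extrapolation from the earlier levels removes this barrier (Remark \ref{rem:robust}).

The exponents arise as follows. The corrections between consecutive Galerkin solutions are orthogonal in the energy product. Their total $L^2$ length over $k$ levels is therefore controlled by the sum of the $k$ largest eigenvalues of $L^{-1}$, which has order $\ell(k)$. For the lower bound, we place in a cube of volume about $v_k$ an oscillation of the coefficient that is invisible on all meshes before the $k$th. When it becomes visible, the adjoint state changes by a dipole field whose squared $L^2$ norm has order $\Phi(v_k)$. The device of hiding oscillations from coarser meshes goes back to \cite{BO}.

Section 2 states the algorithm and two auxiliary estimates. The upper bound is proved in section 3 and the lower bound in section 4. Section 5 concludes the paper.

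\section{The multi-level ADMM algorithm}
Throughout, $\|\cdot\|$ and $\ip\cdot\cdot$ denote the norm and the inner product of $L^2(\Omega)$, for scalar or vector fields, and $\|\cdot\|_Q$ denotes the norm of $L^2(Q)$. For operators, $\|\cdot\|$ is the operator norm between $L^2$ spaces and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. The positive constants $c,C$ may change from line to line and never depend on the iteration index.

\subsection{The algorithm and its residual}
Let $\mathcal T_0,\mathcal T_1,\dots$ be conforming triangulations of $\Omega$, and let $h_k$ be the largest diameter of an element of $\mathcal T_k$.

\begin{assumption}\label{ass:mesh}
Each $\mathcal T_k$ refines or equals $\mathcal T_{k-1}$, and $\sum_kh_k<\infty$. There is $\gamma>0$ such that, for all $k$, every $T\in\mathcal T_k$ contains a ball of diameter $\gamma h_k$.
\end{assumption}

Nestedness is our reading of the gradual refinement in \cite{CSCY}, where it is not stated as a hypothesis. It is the reason why we exclude curved boundaries.

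Let $V_k\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on $\mathcal T_k$. Let $Z_k$ consist of those elements of $V_k$ whose values at the interior nodes lie in $[a,b]$. We write $\Pi_k$ for the $L^2$ projection onto $Z_k$, $\mathcal N_k(z)\subset V_k$ for the normal cone of $Z_k$ at $z$, and $\Pi$ for the pointwise projection onto $[a,b]$.

Let $\ip\cdot\cdot_L$ be the energy product of $L$, let $S=L^{-1}$, and let $S_k:L^2(\Omega)\to V_k$ be its Galerkin approximation. These operators are symmetric on $L^2(\Omega)$ and uniformly bounded from $L^2(\Omega)$ to $H_0^1(\Omega)$. Since $S:L^2(\Omega)\to H_0^1(\Omega)$ is compact and $\bigcup_kV_k$ is dense, we have $\|S_k-S\|\to0$; cf.\ \cite{SW}. Define
\[
\hat J_k(u):=\frac12\|S_k(u+y_r)-y_d\|^2+\frac\alpha2\|u\|^2,\qquad p_k(u):=S_k\big(y_d-S_k(u+y_r)\big),
\]
so that $\nabla\hat J_k(u)=\alpha u-p_k(u)$. Up to a constant, $\hat J_k$ is the functional with $L^2$-projected data in \cite[section 2.2]{CSCY}. We define $p(u)$ in the same way with $S$ in place of $S_k$.

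The nodal interpolation that transfers the iterates in \cite{CSCY} is the identity on nested spaces. Their algorithm therefore takes the following form.

\begin{algorithm}[H]
\caption{The mADMM algorithm on nested meshes}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $z^0,\lambda^0\in V_0$, $\sigma>0$, $\tau\in(0,2)$, and tolerances $\xi_k\ge0$ with $\sum_k\xi_k<\infty$. For $k=1,2,\dots$:
\STATE \textbf{Step 1} Find $u^k\in V_k$ such that $\delta^k:=\nabla\hat J_k(u^k)+\lambda^{k-1}+\sigma(u^k-z^{k-1})$ satisfies $\|\delta^k\|\le\xi_k$.
\STATE \textbf{Step 2} Set $z^k=\Pi_k(u^k+\lambda^{k-1}/\sigma)$.
\STATE \textbf{Step 3} Set $\lambda^k=\lambda^{k-1}+\tau\sigma(u^k-z^k)$.
\end{algorithmic}
\end{algorithm}

The range of $\tau$ contains the interval $(0,(1+\sqrt5)/2)$ used in \cite{CSCY}. The residual in the convergence theorem of that paper is
\begin{equation}\label{R}
R_k:=\|\nabla\hat J_k(u^k)+\lambda^{k-1}\|^2+\dist^2\big(\lambda^{k-1},\mathcal N_k(z^k)\big)+\|u^k-z^k\|^2 .
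\end{equation}

\subsection{The discrete optimality system}
Let $u_k^*$ minimize $\hat J_k$ over $Z_k$, and put $p_k^*=p_k(u_k^*)$ and $\lambda_k^*=p_k^*-\alpha u_k^*$. Then $\lambda_k^*\in\mathcal N_k(u_k^*)$, and so
\begin{equation}\label{kkt}
u_k^*=\Pi_k(p_k^*/\alpha)=\Pi_k(u_k^*+\lambda_k^*/\sigma).
\end{equation}
The functions $u_k^*$ are bounded in $L^\infty(\Omega)$, hence the $p_k^*$ are bounded in $H_0^1(\Omega)$. The optimal control of \eqref{P} is denoted by $u^*$, and $\lambda^*=p(u^*)-\alpha u^*$.

\begin{lemma}\label{lem:eb}
We have
\begin{align}
\alpha\|z-u_k^*\|&\le\dist\big(0,\nabla\hat J_k(z)+\mathcal N_k(z)\big)&&\text{for }z\in Z_k,\label{eb1}\\
\|u-u_k^*\|&\le C\|u-\Pi_k(p_k(u)/\alpha)\|&&\text{for }u\in V_k,\label{eb2}\\
\|u-u^*\|&\le C\|u-\Pi(p(u)/\alpha)\|&&\text{for }u\in L^2(\Omega).\label{eb3}
\end{align}
\end{lemma}
\begin{proof}
The operator $\nabla\hat J_k+\mathcal N_k$ is $\alpha$-strongly monotone and contains $0$ at $u_k^*$, which gives \eqref{eb1}. For $z=\Pi_k(p_k(u)/\alpha)$ we have $p_k(u)-\alpha z\in\mathcal N_k(z)$. Thus $p_k(u)-p_k(z)\in\nabla\hat J_k(z)+\mathcal N_k(z)$, and \eqref{eb1} gives $\alpha\|z-u_k^*\|\le\|S_k\|^2\|u-z\|$. This proves \eqref{eb2}, and \eqref{eb3} is proved in the same way.
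\end{proof}

The next lemma compares $\Pi_k$ with $\Pi$. If $0\notin[a,b]$, the two differ by a boundary layer. Let $\phi_i$ be the nodal basis functions of $V_k$, and put $\chi_k:=\sum_i\phi_i$.

\begin{lemma}\label{lem:proj}
For $v\in V_k$,
\begin{equation}\label{proj}
\big\|\Pi_kv-\Pi(v)+\Pi(0)(1-\chi_k)\big\|\le Ch_k\|\nabla v\| .
\end{equation}
Moreover, $\|1-\chi_k\|^2\le Ch_k$ and $\sum_{k\ge1}k\|\chi_k-\chi_{k-1}\|^2<\infty$.
\end{lemma}
\begin{proof}
Subscripts $i,j$ denote values at interior nodes. Let $\tilde z=\sum_i\Pi(v_i)\phi_i$ and $m=v-\tilde z$, and define $\nu\in V_k$ by $\ip\nu{\phi_i}=m_i\ip{\chi_k}{\phi_i}$. Since $m_i(z_i-\tilde z_i)\le0$ for all $z\in Z_k$, we have $\nu\in\mathcal N_k(\tilde z)$. Hence $\tilde z=\Pi_k(\tilde z+\nu)$ and $\|\Pi_kv-\tilde z\|\le\|\nu-m\|$. For $w\in V_k$,
\[
\ip{\nu-m}{w}=\sum_{i,j}w_i(m_i-m_j)\ip{\phi_i}{\phi_j}
\le\sum_{T\in\mathcal T_k}h_k\,\big|\nabla v|_T\big|\,|T|\max_T|w|\le Ch_k\|\nabla v\|\|w\|,
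\]
because $|m_i-m_j|\le|v_i-v_j|$. So $\|\Pi_kv-\tilde z\|\le Ch_k\|\nabla v\|$. The function $\tilde z+\Pi(0)(1-\chi_k)$ interpolates $\Pi(v)$ at all nodes, including those on the boundary. On each $T$ it therefore differs from $\Pi(v)$ by at most $h_k|\nabla v|$. This proves \eqref{proj}.

Next, $0\le\chi_k\le1$, and $\chi_k=1$ at distance more than $h_k$ from $\partial\Omega$. Thus $\|1-\chi_k\|^2\le\int_\Omega(1-\chi_k)\le Ch_k$. Comparing nodal values on $\mathcal T_k$ shows that $\chi_{k-1}\le\chi_k$. Hence
\[
\sum_{k>j}\|\chi_k-\chi_{k-1}\|^2\le\int_\Omega(1-\chi_j)\le Ch_j,
\]
and summation over $j\ge0$ completes the proof.
\end{proof}

By \eqref{kkt} and Lemma \ref{lem:proj},
\begin{equation}\label{layer}
\|u_k^*-\Pi(p_k^*/\alpha)\|\le Ch_k^{1/2}.
\end{equation}
Since $\|p_k^*-p(u_k^*)\|\le C\|S_k-S\|$, it follows from \eqref{eb3} that
\begin{equation}\label{apriori}
\|u_k^*-u^*\|+\|\lambda_k^*-\lambda^*\|\le C\big(h_k^{1/2}+\|S_k-S\|\big).
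\end{equation}
This argument does not require $S_k$ and $S$ to come from the same operator $L$. Its constant is uniform over operators with a common ellipticity constant. Both facts will be used in section 4.

\section{Convergence analysis}\label{sec:upper}
In this section Assumption \ref{ass:mesh} is in force. We first bound the length of the path of discrete solutions, and then show that the iterates follow this path.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S$. The min-max principle and comparison with the Laplacian on a cube containing $\Omega$ give $\mu_j\le Cj^{-2/n}$. Since $n\le3$,
\begin{equation}\label{weyl}
\sum_{j\le K}\mu_j\le C\ell(K),\qquad \sum_{j\ge1}\mu_j^2<\infty .
\end{equation}
Because $\ip{Sv}{w}_L=\ip vw$, the operator $S$ is also symmetric on $(H_0^1(\Omega),\ip\cdot\cdot_L)$, and it has the same eigenvalues there.

We shall use the following elementary fact. If $\beta_k,\omega_k\ge0$, then
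\begin{equation}\label{CS}
\sum_k\beta_k^2<\infty\ \text{ and }\ \sum_{k\le K}\omega_k^2\le C\ell(K)\text{ for all }K
\quad\Longrightarrow\quad\sum_{k\le K}\beta_k\omega_k=o\big(\ell(K)^{1/2}\big).
\end{equation}
To see this, apply the Cauchy--Schwarz inequality to the terms with $k>k_0$, and let first $K$ and then $k_0$ tend to infinity.

\begin{lemma}\label{lem:path}
Let $f_k=f+v_k+e_k$, where $f\in L^2(\Omega)$, $(v_k)$ is bounded in $H_0^1(\Omega)$, and $\sum_k\|e_k\|^2<\infty$. Then
\[
\sum_{k=1}^K\|(S_k-S_{k-1})f_k\|=o\big(\ell(K)^{1/2}\big).
\]
\end{lemma}
\begin{proof}
Let $P_k$ be the energy-orthogonal projection onto the energy-orthogonal complement of $V_{k-1}$ in $V_k$. The ranges of the $P_k$ are mutually orthogonal, and $S_k-S_{k-1}=P_kS$. Taking Hilbert--Schmidt norms in the energy space, we obtain
\[
\sum_k\|P_kSf\|_L^2\le\|Sf\|_L^2,\qquad
\sum_k\|P_kSv_k\|_L^2\le C\sum_k\|P_kS\|_\HS^2\le C\sum_j\mu_j^2,\qquad
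\|P_kSe_k\|_L\le C\|e_k\| .
\]
So the numbers $\beta_k:=\|P_kSf_k\|_L$ are square summable.

Write $P_kSf_k=\beta_kw_k$, with $w_k=0$ if $\beta_k=0$. The nonzero $w_k$ are orthonormal in the energy product. By Ky Fan's principle \cite{Fan}, the sum of $\ip{Sw}{w}_L$ over at most $K$ orthonormal vectors $w$ is at most $\mu_1+\dots+\mu_K$. Therefore
\[
\sum_{k\le K}\|w_k\|^2=\sum_{k\le K}\ip{Sw_k}{w_k}_L\le C\ell(K),
\]
and \eqref{CS} applies with $\omega_k=\|w_k\|$.
\end{proof}

\begin{proposition}\label{prop:drift}
Let $d_k:=\|u_k^*-u_{k-1}^*\|+\|\lambda_k^*-\lambda_{k-1}^*\|$. Then $\sum_{k\le K}d_k=o(\ell(K)^{1/2})$.
\end{proposition}
\begin{proof}
Put $f_k=u_{k-1}^*+y_r$ and $g_k=y_d-S_{k-1}f_k$. Then
\[
q_k:=p_k(u_{k-1}^*)-p_{k-1}^*=(S_k-S_{k-1})g_k-S_k(S_k-S_{k-1})f_k .
\]
Lemma \ref{lem:path} applies to $g_k$, because $S_{k-1}f_k$ is bounded in $H_0^1(\Omega)$. It also applies to
\[
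f_k=\big[y_r+\Pi(0)\big]+\big[\Pi(p_{k-1}^*/\alpha)-\Pi(0)\big]+\big[u_{k-1}^*-\Pi(p_{k-1}^*/\alpha)\big].
\]
Indeed, the second bracket is bounded in $H_0^1(\Omega)$, and the third is square summable by \eqref{layer}. Hence $\sum_{k\le K}\|q_k\|=o(\ell(K)^{1/2})$.

Now use \eqref{eb2} with $u=u_{k-1}^*=\Pi_{k-1}(p_{k-1}^*/\alpha)$, and then \eqref{proj} on the levels $k-1$ and $k$:
\[
\|u_k^*-u_{k-1}^*\|\le C\|q_k\|+C\|(\Pi_k-\Pi_{k-1})(p_{k-1}^*/\alpha)\|
\le C\big(\|q_k\|+h_{k-1}+\|\chi_k-\chi_{k-1}\|\big).
\]
The same bound holds for $\lambda_k^*-\lambda_{k-1}^*=q_k-(S_k^2+\alpha I)(u_k^*-u_{k-1}^*)$. The $h_k$ are summable. Finally, $\sum_{k\le K}\|\chi_k-\chi_{k-1}\|=o(\ell(K)^{1/2})$ by Lemma \ref{lem:proj} and \eqref{CS} with $\omega_k=k^{-1/2}$.
\end{proof}

The next result is a stability estimate for ADMM under changes of the problem. Its proof is a small-gain argument in the spirit of \cite{LRP,NLRPJ}. We claim no novelty for the range of $\tau$; see \cite{TY,GQ} for step lengths up to $2$ in problems with quadratic structure.

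\begin{proposition}\label{prop:track}
Let $E_k:=\|z^k-u_k^*\|+\|\lambda^k-\lambda_k^*\|$. There are $\varrho>1$ and $C$ such that
\begin{equation}\label{track}
E_k\le C\varrho^{-k}+C\sum_{j=1}^k\varrho^{j-k}(d_j+\xi_j)\qquad\text{for all }k\ge1 .
\end{equation}
\end{proposition}
\begin{proof}
Let $\Theta_k=\sigma(S_k^2+(\alpha+\sigma)I)^{-1}$ and $\Theta=\sigma(S^2+(\alpha+\sigma)I)^{-1}$. Then $\|\Theta_k-\Theta\|\to0$, and the spectrum of $\Theta$ lies in a compact interval $\Sigma\subset(0,1)$. Put $x^0=m^0=0$ and, for $k\ge1$,
\[
x^k=z^k-u_k^*,\qquad m^k=\frac{\lambda^k-\lambda_k^*}{\sigma},\qquad
w^k=u^k-u_k^*+\frac{\lambda^{k-1}-\lambda_k^*}{\sigma},\qquad s^k=2x^k-w^k .
\]
Step 2, \eqref{kkt} and the firm nonexpansiveness of $\Pi_k$ give $\|s^k\|\le\|w^k\|$. Step 1 gives
\[
u^k-u_k^*=\Theta_k\big(z^{k-1}-u_k^*-(\lambda^{k-1}-\lambda_k^*)/\sigma+\delta^k/\sigma\big).
\]
With $A=1-\tau\in(-1,1)$, Steps 1 and 3 can thus be written as
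\begin{equation}\label{rec}
w^k=\Theta x^{k-1}+(I-\Theta)m^{k-1}+e_1^k,\qquad m^k=Am^{k-1}+\tau(w^k-x^k)+e_2^k\qquad(k\ge1),
\end{equation}
where $e_1^1,e_2^1$ contain the initial error and
\begin{equation}\label{pert}
\|e_1^k\|+\|e_2^k\|\le C(d_k+\xi_k)+C\|\Theta_k-\Theta\|E_{k-1}\qquad(k\ge2).
\end{equation}

Pass to the formal power series $\hat w=\sum_{k\ge1}w^k\zeta^k$, and similarly for the other sequences. Eliminating $\hat m$ from \eqref{rec} yields
\begin{equation}\label{gen}
(F_1+F_2)\hat w=(F_2-F_1)\hat s+2(1-A\zeta)\hat e_1+2\zeta(I-\Theta)\hat e_2,
\end{equation}
where the polynomials
\[
F_1=(1-A\zeta)(1-\theta\zeta),\qquad F_2=1-(1-\tau\theta)\zeta
\]
are evaluated at $\theta=\Theta$. For a scalar $\theta\in\Sigma$, $|\zeta|=1$ and $t=1-\operatorname{Re}\zeta\in[0,2]$, expansion gives
\[
\operatorname{Re}(F_1\overline{F_2})=\theta(1-\theta)\tau^2+\big[(1-\theta A)^2+A(1-\theta^2)\big]t+2\theta At^2 .
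\]
If $A\ge0$, this is clearly positive. If $A<0$, it is concave in $t$, and it is positive at $t=0$ and at $t=2$, where it equals $(2-\tau)(1+\theta)(2-\tau\theta)$. So it is positive in both cases.

As $F_2$ has no zero in the closed unit disc, the minimum principle gives $\operatorname{Re}(F_1/F_2)>0$ there. Equivalently, $|F_2-F_1|<|F_1+F_2|$. By compactness there are $\varrho>1$ with $\varrho|A|<1$, and $q<1$, such that $F_1+F_2\ne0$ and $|F_2-F_1|\le q|F_1+F_2|$ for $|\zeta|\le\varrho$ and $\theta\in\Sigma$.

Let $[w]_K^2=\sum_{k\le K}\varrho^{2k}\|w^k\|^2$. In \eqref{gen}, the coefficients of $\hat w$ up to order $K$ depend only on the coefficients up to order $K$ on the right-hand side. We may therefore truncate the latter and apply the spectral theorem and Parseval's identity on $|\zeta|=\varrho$. This gives
\[
[w]_K\le q[s]_K+C\big([e_1]_K+[e_2]_K\big).
\]
Now $[s]_K\le[w]_K$ and $[x]_K\le[w]_K$. Together with the second equation in \eqref{rec} and $\varrho|A|<1$, this yields $[x]_K+[m]_K\le C([e_1]_K+[e_2]_K)$.

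Insert \eqref{pert}. For $k$ beyond a fixed index, the terms containing $\|\Theta_k-\Theta\|$ can be absorbed on the left, and the finitely many others contribute a constant. Hence $\varrho^KE_K\le C+C\sum_{j\le K}\varrho^j(d_j+\xi_j)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $L$ be uniformly elliptic with $L^\infty$ coefficients as in section 1, and let Assumption \ref{ass:mesh} hold. Then the iterates of Algorithm \ref{alg} satisfy $(u^k,z^k,\lambda^k)\to(u^*,u^*,\lambda^*)$ in $L^2(\Omega)^3$, and
\[
\sum_{i=1}^kR_i^{1/2}=o\big(\ell(k)^{1/2}\big).
\]
Consequently, $\min_{1\le i\le k}R_i=o(k^{-2}\log k)$ for $n=2$, and $\min_{1\le i\le k}R_i=o(k^{-5/3})$ for $n=3$.
\end{theorem}
\begin{proof}
By \eqref{apriori}, $(u_k^*,\lambda_k^*)\to(u^*,\lambda^*)$. Hence $d_k\to0$, and $E_k\to0$ by \eqref{track}. Since $\tau\sigma(u^k-z^k)=\lambda^k-\lambda^{k-1}$, the convergence follows.

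Steps 1 and 2 give
\begin{equation}\label{opt}
\nabla\hat J_k(u^k)+\lambda^{k-1}=\delta^k-\sigma(u^k-z^{k-1}),\qquad \lambda^{k-1}+\sigma(u^k-z^k)\in\mathcal N_k(z^k).
\end{equation}
Therefore
\begin{equation}\label{RE}
R_k^{1/2}\le C\big(\xi_k+\|z^k-z^{k-1}\|+\|\lambda^k-\lambda^{k-1}\|\big)\le C(\xi_k+d_k+E_k+E_{k-1}).
\end{equation}
Summing and using \eqref{track}, we get $\sum_{i\le k}R_i^{1/2}\le C+C\sum_{i\le k}d_i$. Proposition \ref{prop:drift} now gives the estimate for the sum. The last assertion follows from $\min_{i\le k}R_i\le(k^{-1}\sum_{i\le k}R_i^{1/2})^2$.
\end{proof}

\section{Sharpness of the iteration complexity}
We now take $L=-\operatorname{div}(\kappa\nabla\,\cdot\,)$ with a scalar coefficient $\frac12\le\kappa\le2$. We write $S_k[\kappa]$ and $p_k[\kappa]$ to show the dependence on $\kappa$. The solution operator, optimal control, optimal state and adjoint state of \eqref{P} for $\kappa=1$ are denoted by $\bar S$, $\bar u$, $\bar y$ and $\bar p$.

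A \emph{uniform refinement} cuts each simplex, through its edge midpoints, into $2^n$ simplices of equal volume. Of these, $n+1$ are half-size copies of the simplex at its corners. For $n=3$, see \cite{Bey} for a choice that preserves regularity.

\begin{assumption}\label{ass:lower}
In addition to Assumption \ref{ass:mesh}, the following hold.
\begin{itemize}
\item[(i)] Each $\mathcal T_k$ arises from $\mathcal T_{k-1}$ by one or more uniform refinements.
\item[(ii)] The target is not attained for the Laplacian: $\bar y\ne y_d$.
\item[(iii)] Step 1 is solved exactly, or by a fixed deterministic procedure that in iteration $k$ uses $\kappa$ only through the stiffness matrices of $\mathcal T_0,\dots,\mathcal T_k$.
\end{itemize}
\end{assumption}

Condition (i) covers the schedule $h_k=2^{-k}h_0$ proposed in \cite{CSCY}. Comparing volumes of elements shows that it implies $h_k\le C2^{-k}h_0$. In this section, constants depend on the meshes only through $\gamma$, and they do not depend on $\kappa$.

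\subsection{An oscillation that the coarser mesh does not see}
Since $\Omega$ is convex, $\bar S$ is bounded from $L^2(\Omega)$ to $H^2(\Omega)$ \cite[Chapter 3]{Gris}. Hence $\|\nabla(S_k[1]-\bar S)f\|\le Ch_k\|f\|$. Subtracting the Galerkin equations for the coefficients $\kappa$ and $1$, we obtain
\begin{equation}\label{fem}
\|\nabla(S_k[\kappa]-\bar S)f\|\le2\|\kappa-1\|_\infty\|\nabla\bar Sf\|+Ch_k\|f\| .
\end{equation}

\begin{lemma}\label{lem:osc}
There is $c_*\in(0,1]$, depending only on $n$ and $\gamma$, with the following property. Let $e$ be a unit vector, and let $Q\Subset\Omega$ be an open cube of side $r\ge4h_{k-1}$. Then there are $\psi\in C_c^\infty(Q)$ and $w\in V_k\setminus\{0\}$ such that
\[
|\psi|\le1,\qquad\int_T\psi=0\ \text{ for all }T\in\mathcal T_{k-1},\qquad
\ip{\psi e}{\nabla w}^2\ge2c_*|Q|\,\|\nabla w\|^2 .
\]
\end{lemma}
\begin{proof}
Let $h=h_{k-1}$. At least $(r/2h)^n$ elements of $\mathcal T_{k-1}$ meet the concentric cube of side $r/2$, and they all lie in $\overline Q$. Call the union of the elements touching $T$ the patch of $T$. Each patch overlaps a bounded number of other patches. So we can select a family $\mathcal F$ of at least $c(r/h)^n$ of these elements whose patches have disjoint interiors.

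Let $T\in\mathcal F$ have vertices $x_0,\dots,x_n$, and let $T_j$ be its corner simplex at $x_j$. For $i=1,\dots,n$, let $\varphi_i\in V_k$ be the hat function of the node $(x_0+x_i)/2$ on the first uniform refinement of $\mathcal T_{k-1}$. On $T_0$ we have $e=\sum_i(e\cdot\nabla\varphi_i)(x_i-x_0)/2$. So for some $i$ and a suitable sign, $w_T=\pm\varphi_i$ satisfies $e\cdot\nabla w_T\ge2/(nh)$ on $T_0$.

As $n\ge2$, there is an index $j\notin\{0,i\}$, and $w_T$ vanishes on $T_j$. Take a smooth function with values in $[0,1]$, compact support in the interior of $T_0$, and integral at least $|T_0|/2$. Let $\psi_T$ be this function minus its translate to $T_j$. Then
\[
\int_T\psi_T=0,\qquad\ip{\psi_Te}{\nabla w_T}\ge ch^{n-1},\qquad\|\nabla w_T\|^2\le Ch^{n-2},
\]
and $w_T$ is supported in the patch of $T$. For $\psi=\sum_{\mathcal F}\psi_T$ and $w=\sum_{\mathcal F}w_T$ we get
\[
\ip{\psi e}{\nabla w}^2\big/\|\nabla w\|^2\ge c\,h^n\,\#\mathcal F\ge c|Q| .
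\]
\end{proof}

Put $\eta=c_*/72$. By Assumption \ref{ass:lower}(ii), $\bar p=\bar S(y_d-\bar y)\ne0$. Choose a Lebesgue point of $\nabla\bar p$ at which its value is $se$, with $s>0$ and $|e|=1$. Then choose a cube $B\Subset\Omega$ centered at this point such that
\begin{equation}\label{leb}
\|\nabla\bar p-se\|_B\le\eta s|B|^{1/2}.
\end{equation}
We call $r$ \emph{dyadic} if it is $2^{-j}$ times the side of $B$ for an integer $j\ge0$. For dyadic $r$, let $\mathcal Q_r$ be the partition of $B$ into open cubes of side $r$. For $Q\in\mathcal Q_r$, let $\psi_Q$ be the function given by Lemma \ref{lem:osc} for this $e$ and the current level $k$.

We shall perturb the coefficient many times, and we have no pointwise control of the resulting gradients or Green's functions. The next proposition avoids this difficulty: it uses only $L^2$ estimates, and it shows that most cubes are suitable.

\begin{proposition}\label{prop:step}
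There are $\varepsilon_0\in(0,\frac14)$ and $c_1>0$ with the following property. Let $r$ be dyadic, let $z\in L^2(\Omega)$, and suppose that
\[
\|\kappa-1\|_\infty\le\varepsilon_0,\qquad\|z-\bar u\|\le\varepsilon_0,\qquad r\le\varepsilon_0,\qquad h_{k-1}\le\varepsilon_0r .
\]
Then at least two thirds of the cubes $Q\in\mathcal Q_r$ satisfy, for all $0<t\le\varepsilon_0$,
\begin{equation}\label{second}
\big\|p_k[\kappa+t\psi_Q](z)+p_k[\kappa-t\psi_Q](z)-2p_k[\kappa](z)\big\|\ge c_1t^2\,\Phi(|Q|)^{1/2}.
\end{equation}
\end{proposition}
\begin{proof}
We reduce $\varepsilon_0$ finitely many times. The constants $c,C$ may depend on $B$, $\eta$ and the data, but not on $\varepsilon_0$. Write
\[
S^{(0)}=S_k[\kappa],\qquad D=\nabla S^{(0)},\qquad\tilde z=z+y_r,\qquad g=y_d-S^{(0)}\tilde z .
\]

\emph{Step 1: test functions.} Let $M=\eta/(nr)$. In this step, sums over $m$ run over $m\in\mathbb Z^n$ with $0<|m|\le M$. Put
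\[
\Lambda=\frac1n\sum_m|m|^{-2},\qquad G(x)=\frac1\Lambda\sum_m\frac{m\cdot e}{|m|^4}\sin(m\cdot x).
\]
For small $r$ we have $\Lambda\ge c\,\ell(r^{-n})=c\,\ell(1/|Q|)$. By the symmetry of the lattice, $\sum_m mm^{\top}|m|^{-4}=\Lambda I$. Hence $\nabla G(0)=e$, and
\[
|\nabla G(x)-e|\le nM|x|\le\eta\qquad\text{for }|x|\le r .
\]
Fix $\varphi\in C_c^\infty(\Omega)$ with $\varphi=1$ on $B$. Let $x_Q$ be the center of $Q$, and put $q_Q=\varphi\,G(\cdot-x_Q)$ and $f_Q=-\Delta q_Q$. Then $|\nabla q_Q-e|\le\eta$ on $Q$. As $G$ is periodic, Parseval's identity gives
\begin{equation}\label{fQ}
\|f_Q\|\le C\|G\|_{H^2((0,2\pi)^n)}\le C\Lambda^{-1/2}.
\end{equation}

Let $\mathcal Eq=D(-\Delta q)-\nabla q$, extended linearly to complex-valued $q\in C_c^\infty(\Omega)$. By \eqref{fem} and $h_kM\le\varepsilon_0$, we have $\|\mathcal E(\varphi\,{\rm e}^{{\rm i}m\cdot x})\|\le C\varepsilon_0|m|$. Expand $G(\cdot-x_Q)$ in exponentials and use $\sum_m(m\cdot e)^2|m|^{-4}=\Lambda$. The Cauchy--Schwarz inequality then gives the pointwise bound
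\[
|\mathcal Eq_Q|^2\le\frac1\Lambda\sum_m|m|^{-4}\big|\mathcal E(\varphi\,{\rm e}^{{\rm i}m\cdot x})\big|^2 .
\]
The right-hand side does not depend on $Q$, and its integral over $\Omega$ is at most $C\varepsilon_0^2$. So $\sum_Q\|\mathcal Eq_Q\|_Q^2\le C\varepsilon_0^2$, and for small $\varepsilon_0$
\begin{equation}\label{sum1}
\sum_Q\|Df_Q-e\|_Q^2\le4\eta^2|B| .
\end{equation}

\emph{Step 2: selection of the cubes.} We have $Dg=\nabla p_k[\kappa](z)$, so \eqref{fem} gives $\|Dg-\nabla\bar p\|\le C\varepsilon_0$. With \eqref{leb}, for small $\varepsilon_0$,
\begin{equation}\label{sum2}
\sum_Q\|Dg-se\|_Q^2\le4\eta^2s^2|B| .
\end{equation}
As quadratic forms on $L^2(\Omega)$, we have $0\le D^*D\le2S^{(0)}\le4\bar S$. By the min-max principle and \eqref{weyl}, both $\|S^{(0)}\|_\HS$ and $\|DD^*\|_\HS=\|D^*D\|_\HS$ are bounded. Let $1_Q$ denote multiplication by the indicator function of $Q$. Since $\|1_QD\|^2=\|1_QDD^*1_Q\|\le\|1_QDD^*\|_\HS$, we obtain
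\begin{equation}\label{sum3}
\sum_Q\Big(\|D\tilde z\|_Q^2+\|1_QDS^{(0)}\|^2+\|1_QD\|^4\Big)\le\|D\tilde z\|^2+\|DS^{(0)}\|_\HS^2+\|DD^*\|_\HS^2\le C .
\end{equation}
In each of \eqref{sum1}--\eqref{sum3}, at most one ninth of the summands exceed nine times their mean. Hence at least two thirds of the cubes satisfy
\begin{equation}\label{good}
\begin{gathered}
\|Df_Q-e\|_Q\le6\eta|Q|^{1/2},\qquad\|Dg-se\|_Q\le6\eta s|Q|^{1/2},\\
\|D\tilde z\|_Q^2+\|1_QDS^{(0)}\|^2+\|1_QD\|^4\le C|Q| .
\end{gathered}
\end{equation}
Fix such a cube, and write $f=f_Q$ and $\psi=\psi_Q$.

\emph{Step 3: expansion in $t$.} For a vector field $X$, the function $D^*X\in V_k$ solves $\ip{\kappa\nabla D^*X}{\nabla v}=\ip X{\nabla v}$ for all $v\in V_k$. The operator $\Gamma=\nabla D^*$ is symmetric, $\|\Gamma\|\le2$, and by Lemma \ref{lem:osc}
\begin{equation}\label{gamma}
\ip{\Gamma\psi e}{\psi e}=\max_{w\in V_k\setminus\{0\}}\frac{\ip{\psi e}{\nabla w}^2}{\ip{\kappa\nabla w}{\nabla w}}\ge c_*|Q| .
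\end{equation}
The Galerkin equations give $S_k[\kappa+t\psi]=S^{(0)}-tD^*\psi\nabla S_k[\kappa+t\psi]$. Hence, for $|t|\le\frac14$,
\[
S_k[\kappa+t\psi]=\sum_{j\ge0}(-t)^jS^{(j)},\qquad S^{(j)}=D^*\psi(\Gamma\psi)^{j-1}D\quad(j\ge1).
\]
Since $\psi$ is supported in $Q$, we have for $j\ge1$
\begin{equation}\label{Sj}
|\ip{S^{(j)}v}{v'}|\le2^{j-1}\|Dv\|_Q\|Dv'\|_Q,\qquad\|S^{(j)}v\|\le2^{j-1}\|1_QD\|\,\|Dv\|_Q .
\end{equation}
Consider
\[
H(t):=\ip{p_k[\kappa+t\psi](z)}{f}=\ip{y_d-S_k[\kappa+t\psi]\tilde z}{S_k[\kappa+t\psi]f}=\sum_{j\ge0}(-t)^jH_j .
\]
For $j\ge1$ its coefficients are
\[
H_j=\ip g{S^{(j)}f}-\ip{S^{(j)}\tilde z}{S^{(0)}f}-\sum_{i=1}^{j-1}\ip{S^{(i)}\tilde z}{S^{(j-i)}f}.
\]
By \eqref{fQ}, \eqref{good} and \eqref{Sj}, the three terms are bounded in absolute value by
\[
C2^j|Q|,\qquad C2^j\Lambda^{-1/2}|Q|,\qquad Cj2^j|Q|^{3/2},
\]
respectively. For $j=2$, the first term can be bounded from below by \eqref{good} and \eqref{gamma}:
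\[
\ip g{S^{(2)}f}=\ip{\psi Dg}{\Gamma\psi Df}\ge sc_*|Q|-2s(12\eta+36\eta^2)|Q|\ge\tfrac12sc_*|Q| .
\]
As $\varepsilon_0\to0$ we have $|Q|\to0$ and $\Lambda\to\infty$. So for small $\varepsilon_0$ we get $H_2\ge\frac14sc_*|Q|$, and $|H_j|\le Cj2^j|Q|$ for all $j\ge1$. The odd powers cancel in the second difference. Thus, for $0<t\le\varepsilon_0$ and small $\varepsilon_0$,
\[
H(t)+H(-t)-2H(0)\ge t^2|Q|\big(\tfrac12sc_*-Ct^2\big)\ge\tfrac14sc_*t^2|Q| .
\]
Dividing by $\|f\|\le C\ell(1/|Q|)^{-1/2}$ gives \eqref{second}.
\end{proof}

\subsection{The lower bound}
We note that $\Phi(v)/v$ is increasing and that $\Phi(\vartheta v)\ge\vartheta^2\Phi(v)$ for $0<\vartheta\le1$.

\begin{theorem}\label{thm:lower}
Fix $\Omega$, the data $y_d,y_r,\alpha,a,b$, the parameters $\sigma,\tau$ and the mesh constant $\gamma$. Let $\varepsilon>0$, and let $(v_k)_{k\ge1}$ be positive, nonincreasing and summable. Then there are $\bar h,c>0$ with the following property. If Assumption \ref{ass:lower} holds and $h_0\le\bar h$, then for every initial point and every choice of tolerances there is $\kappa\in C(\overline\Omega)$ with $\|\kappa-1\|_\infty\le\varepsilon$ such that Algorithm \ref{alg} for $L=-\operatorname{div}(\kappa\nabla\,\cdot\,)$ satisfies
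\begin{equation}\label{lower}
R_k^{1/2}+\xi_k\ge c\,\Phi(v_k)^{1/2}\qquad\text{for all }k\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: parameters.} By \eqref{apriori} and \eqref{fem}, we may assume that $\varepsilon\le\varepsilon_0$ and $\bar h$ are so small that
\begin{equation}\label{close}
\|u_k^*-\bar u\|\le\varepsilon_0/2\qquad\text{for all }k,\text{ whenever }\|\kappa-1\|_\infty\le\varepsilon .
\end{equation}
By dominated convergence, there are indices $k_1<k_2<\cdots$ with $\sum_k\min(v_k,v_{k_j})\le2^{-j}$. The sequence
\[
\tilde v_k:=k^{-2}+v_k+\sum_{j\ge1}\min(v_k,v_{k_j})
\]
is nonincreasing and summable, and $\tilde v_k/v_k\to\infty$. Hence $t_k:=\varepsilon(v_k/\tilde v_k)^{1/4}$ lies in $(0,\varepsilon]$ and tends to zero.

Choose $\beta\in(0,1]$ with $\beta\sum_k\tilde v_k\le\min(|B|/2,\varepsilon_0^n)$. Let $r_k$ be the largest dyadic length with $r_k^n\le\beta\tilde v_k$. Then $(r_k)$ is nonincreasing, $c/k\le r_k\le\varepsilon_0$, and
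\begin{equation}\label{tk}
t_k^4\,\Phi(r_k^n)\ge c\,\frac{v_k}{\tilde v_k}\,\Phi(\tilde v_k)\ge c\,\Phi(v_k).
\end{equation}
Since $h_k\le C2^{-k}h_0$, we may reduce $\bar h$ so that $h_{k-1}\le\varepsilon_0r_k$ for all $k\ge1$.

\emph{Step 2: the coefficient.} We construct $\kappa_0=1,\kappa_1,\kappa_2,\dots$ inductively. Each step either leaves the coefficient unchanged or changes it by at most $t_k$ in one cube $Q_k\in\mathcal Q_{r_k}$, and these cubes are disjoint. In particular, $\|\kappa_k-1\|_\infty\le\varepsilon$.

Given $\kappa_{k-1}$, let $(z^{k-1},\lambda^{k-1})$ be the result of $k-1$ iterations with this coefficient. If $\|z^{k-1}-\bar u\|>\varepsilon_0$, put $\kappa_k=\kappa_{k-1}$. Otherwise apply Proposition \ref{prop:step} with $\kappa_{k-1}$, $z^{k-1}$ and $r_k$. Up to null sets, the cubes chosen earlier are unions of cubes of $\mathcal Q_{r_k}$, and they fill at most half of $B$. So there is $Q_k\in\mathcal Q_{r_k}$, disjoint from them, for which \eqref{second} holds. Put
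\[
\mathcal G_k[\kappa']:=\alpha z^{k-1}-p_k[\kappa'](z^{k-1})+\lambda^{k-1}.
\]
By \eqref{second} and the triangle inequality, one of the three coefficients $\kappa_{k-1}$ and $\kappa_{k-1}\pm t_k\psi_{Q_k}$, which we take as $\kappa_k$, satisfies
\begin{equation}\label{Gk}
\|\mathcal G_k[\kappa_k]\|\ge\tfrac14c_1t_k^2\,\Phi(r_k^n)^{1/2}.
\end{equation}

The increments $\kappa_k-\kappa_{k-1}$ are smooth, have disjoint supports, and tend to zero uniformly. Hence $\kappa_k$ converges uniformly to a continuous $\kappa$ with $\|\kappa-1\|_\infty\le\varepsilon$. By Lemma \ref{lem:osc} and nestedness, $\kappa-\kappa_k$ has mean zero on every element of $\mathcal T_k$. The stiffness matrix of linear elements depends only on the element means of the coefficient. Thus $\kappa$ and $\kappa_k$ have the same stiffness matrices on $\mathcal T_0,\dots,\mathcal T_k$. By Assumption \ref{ass:lower}(iii), the pairs $(z^{k-1},\lambda^{k-1})$ used above are the iterates for $\kappa$. Moreover, $\mathcal G_k[\kappa]=\mathcal G_k[\kappa_k]$.

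\emph{Step 3: the residual.} Suppose first that $\|z^{k-1}-\bar u\|\le\varepsilon_0$. With $\Theta_k$ as in the proof of Proposition \ref{prop:track}, Step 1 of the algorithm reads $\sigma(u^k-z^{k-1})=\Theta_k(\delta^k-\mathcal G_k[\kappa])$. By \eqref{opt},
\[
\nabla\hat J_k(u^k)+\lambda^{k-1}=\Theta_k\mathcal G_k[\kappa]+(I-\Theta_k)\delta^k .
\]
Since $cI\le\Theta_k\le I$, this gives $R_k^{1/2}+\xi_k\ge c\|\mathcal G_k[\kappa]\|$. Now \eqref{lower} follows from \eqref{Gk} and \eqref{tk}.

Suppose next that $\|z^{k-1}-\bar u\|>\varepsilon_0$. By \eqref{eb1}, \eqref{R} and the Lipschitz continuity of $\nabla\hat J_k$, we have $\|z^k-u_k^*\|\le CR_k^{1/2}$. Also $\|u^k-z^k\|\le R_k^{1/2}$, and $\sigma\|u^k-z^{k-1}\|\le R_k^{1/2}+\xi_k$ by \eqref{opt}. With \eqref{close} we conclude that
\[
\varepsilon_0/2\le\|z^{k-1}-u_k^*\|\le C\big(R_k^{1/2}+\xi_k\big).
\]
As $\Phi(v_k)\le\Phi(v_1)$, \eqref{lower} holds in this case too.
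\end{proof}

\begin{corollary}\label{cor}
Let Assumption \ref{ass:lower} hold, let $\varepsilon>0$, and let $\omega_k>0$ tend to zero. Suppose that $h_0\le\bar h$ and $\xi_k\le\bar\xi k^{-2}$, where $\bar h,\bar\xi>0$ are sufficiently small. This includes exact solves. Then there is a continuous $\kappa$ with $\|\kappa-1\|_\infty\le\varepsilon$ for which
\[
\limsup_{k\to\infty}\frac{\min_{1\le i\le k}R_i}{\omega_k\,\Phi(1/k)}=\infty
\qquad\text{and}\qquad
\min_{1\le i\le k}R_i\ge\frac{c\,\Phi(1/k)}{\log^4(k+2)}\quad\text{for all }k\ge1 .
\]
\end{corollary}
\begin{proof}
Choose $K_1<K_2<\cdots$ with $\omega_{K_j}\le16^{-j}$, and apply Theorem \ref{thm:lower} to
\[
v_k=\frac1{k\log^2(k+2)}+\sum_{j:\,K_j\ge k}\frac{2^{-j}}{K_j}.
\]
This sequence is nonincreasing and summable. We have $\Phi(v_k)^{1/2}\ge cv_k\ge ck^{-2}$. So for small $\bar\xi$ the term $\xi_k$ in \eqref{lower} can be absorbed, and $\min_{i\le k}R_i\ge c\,\Phi(v_k)$ by monotonicity. It remains to note that
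\[
\Phi(v_{K_j})\ge4^{-j}\Phi(1/K_j)\ge4^j\omega_{K_j}\Phi(1/K_j),\qquad
\Phi(v_k)\ge\Phi(1/k)/\log^4(k+2).
\]
\end{proof}

\begin{remark}\label{rem:robust}\rm
The proof of Theorem \ref{thm:lower} uses only two facts about Steps 2 and 3: that $z^k\in Z_k$, and that the pair entering iteration $k$ lies in $V_k\times V_k$ and is determined by the earlier levels. It therefore remains valid if $(z^{k-1},\lambda^{k-1})$ is replaced, in the algorithm and in \eqref{R}, by any deterministic extrapolation from the earlier levels, such as a momentum, Anderson or Richardson step. It also allows varying step lengths, and varying penalties $\sigma_k\ge\sigma$. It does not apply to schedules that repeat a mesh, although Theorem \ref{thm:upper} does.
\end{remark}

\begin{remark}\rm
For $\kappa=1$, exact solves and meshes as in Assumption \ref{ass:lower}(i), estimates \eqref{apriori} and \eqref{fem} give $d_k\le C2^{-k/2}$. By \eqref{track} and \eqref{RE}, $R_k$ then decays geometrically. The algebraic rate is thus caused entirely by an arbitrarily small continuous perturbation of the coefficient.
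\end{remark}

\begin{remark}\rm
The minimum over $i\le k$ cannot be dropped from Theorem \ref{thm:upper}. Take exact solves and any indices $i_1<i_2<\cdots$. In Step 2 of the proof of Theorem \ref{thm:lower}, change the coefficient only in the iterations $i_j$, using $r_j$ and $t_j$ there. This is admissible because $h_{i_j-1}\le h_{j-1}$, and it gives $R_{i_j}\ge c\,\Phi(v_j)$. Since the $i_j$ may be arbitrarily sparse, no decay rate for $R_k$ itself holds for all continuous coefficients.
\end{remark}

\section{Conclusion}
For elliptic operators with bounded measurable coefficients and nested, regular and quasi-uniform meshes with summable mesh sizes and tolerances, the bound $o(1/k)$ for the mADMM algorithm improves to $o(k^{-2}\log k)$ in two dimensions and to $o(k^{-5/3})$ in three. It improves no further, even for exact solves, uniform refinement and continuous coefficients close to a constant. The rate is set by the eigenvalues of the solution operator, which limit how far the discrete solutions can move from level to level. We have not treated non-nested meshes or curved domains.

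\end{document}
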